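# The Number of Proximal Subproblems Needed for Solving Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a polylogarithmic factor, the dimension-free complexity of pseudomonotone equilibrium problems when no Lipschitz-type condition is assumed. Let the bifunction $f$ be $L$-Lipschitz continuous, and convex in its second argument, on a polytope of diameter $R$, and let $\kappa=LR/\varepsilon$. We give an interior proximal algorithm that finds a point with gap at most $\varepsilon$ from $O(\kappa^4)$ subgradients. Our main result is a converse. On suitable polytopes of dimension polynomial in $\kappa$, every randomized algorithm needs $\Omega(\kappa^4/\log^6\kappa)$ queries, even if a query at $x$ returns the whole function $f(x,\cdot)$. The bound therefore applies to methods that solve their proximal subproblems exactly. Finally, for pseudomonotone variational inequalities whose bifunction has the same Lipschitz bound, $O(\kappa^{1+\sqrt5})$ queries suffice. In this model, equilibrium problems are thus strictly harder than variational inequalities.

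**Keywords** Equilibrium problems, pseudomonotonicity, interior proximal method, extragradient method, oracle complexity.

## 1 Introduction

The equilibrium problem EP of Blum and Oettli [4] asks for a point $x^*\in C$ with
$$f(x^*,y)\ge0\quad\text{for all }y\in C.$$
Here $C=\{x\mid Ax\le b\}$ is a bounded polyhedron with nonempty interior, $f(x,x)=0$, and $f(x,\cdot)$ is convex. Norms, inner products and subgradients refer to the Euclidean structure $\|x\|=\|Ax\|_2$. We assume that $C$ has diameter at most $R$ and that
$$|f(x,y)-f(x',y')|\le L\,(\|x-x'\|+\|y-y'\|)\quad\forall x,x',y,y'\in C.\tag{1}$$
The quality of a point is measured by
$$\operatorname{gap}(x)=-\min_{y\in C}f(x,y).$$
Given $0<\varepsilon\le LR$, we look for a point with $\operatorname{gap}(x)\le\varepsilon$, and we put $\kappa=LR/\varepsilon$.

The bifunction is *monotone* if $f(x,y)+f(y,x)\le0$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. By Ky Fan's inequality [7], EP has a solution. When $f$ is pseudomonotone, every solution also solves the dual problem
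$$f(y,x^*)\le0\quad\text{for all }y\in C.\tag{2}$$

The standard algorithms for pseudomonotone problems are of two kinds. Extragradient methods [8, 20] minimize $f(x,\cdot)$ plus a proximal term twice per iteration. Their analysis relies on Mastroeni's Lipschitz-type condition [14]
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|y-x\|^2-c_2\|z-y\|^2,\tag{3}$$
which does not follow from (1). Without (3), one uses a linesearch and a separating hyperplane [10, 20]. Nguyen, Strodiot and Nguyen [16] gave interior versions of both methods on polyhedra, and the linesearch version was much slower in their tests. Bundle and subgradient methods [17, 18] replace the subproblems by cheaper steps.

These works raise two questions. How much does the absence of (3) have to cost? And how much is gained by solving the subproblems exactly? When (3) holds with $c_1,c_2=O(L/R)$, the first algorithm of [16] needs $O(\kappa^2)$ subproblems (Remark 2.1).

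To treat all such methods at once, we use a strong oracle. A *section query* at $x\in C$ returns the entire function $f(x,\cdot)$. The set $C$ is known, and all other computation is free. One query therefore pays for any number of subproblems, values and subgradients of $f(x,\cdot)$. We prove the following.

- Under (1) and (2), $O(\kappa^4)$ subgradients, all taken at interior points, are enough (Theorem 2.1).
- For pseudomonotone bifunctions satisfying (1), $\Omega(\kappa^4/\log^6\kappa)$ section queries are necessary in the worst case, also for randomized algorithms (Theorem 3.1). The hard polytopes have dimension polynomial in $\kappa$. Their number of constraints is not restricted.
- If $f$ is pseudomonotone, satisfies (1) and has the form $\langle F(x),y-x\rangle$, then $O(\kappa^{1+\sqrt5})$ queries are enough (Theorem 4.1).

So without (3) the exponent rises from 2 to 4, and exact subproblems cannot lower it. Since $1+\sqrt5<3.24$, the exponent 4 is a feature of equilibrium problems that pseudomonotone variational inequalities do not share.

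The closest complexity results that we know concern variational inequalities satisfying (2). Dang and Lan [5] obtained $O(\varepsilon^{-2})$ iterations for Lipschitz operators, with extensions to Hölder operators. Liu et al. [13] analyzed inexact proximal point methods for nonsmooth weakly monotone operators, and Section 2 borrows their two-loop scheme. Anagnostides et al. [1] gave an ellipsoid method for Lipschitz operators whose cost is polynomial in the dimension and in $\log(1/\varepsilon)$. Our bounds concern the opposite regime of large dimension.

Revealing a hidden object one piece per query is a classical device for lower bounds [15, 21], and so is multiplying the length of a chain by the cost of one link [2]. See [11] for recent bounds in nonsmooth optimization. These constructions rely on the oracle being local, whereas a section is global. For a minimization problem $f(x,y)=\phi(y)-\phi(x)$, a single section reveals everything. The work in Section 3 consists in hiding information from such an oracle while keeping both (1) and pseudomonotonicity.

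As in [16], interior steps use the logarithmic-quadratic distance of Auslender, Teboulle and Ben-Tiba [3]:
$$D_\varphi(y,x)=\sum_i l_i(x)^2\,\varphi\!\left(\frac{l_i(y)}{l_i(x)}\right),\qquad l(x)=b-Ax,\qquad \varphi(t)=t-\log t-1+\tfrac32(t-1)^2 .$$
After scaling $(A,b)$ and $f$, we may take $L=R=1$ and $\varepsilon=1/\kappa$. We do so in Sections 2 and 4. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 The interior proximal averaged cut algorithm

We need one known property of $D_\varphi$.

**Lemma 2.1.** *Let $x\in\operatorname{int}C$ and let $\ell$ be affine. Then $\ell+D_\varphi(\cdot,x)$ has a unique minimizer $x^+=P(x,\ell)$. It lies in $\operatorname{int}C$ and satisfies*
$$\ell(x^+)-\ell(z)+\|x^+-x\|^2\le2\|x-z\|^2-2\|x^+-z\|^2\quad\forall z\in C.$$

*Proof.* Combine Theorem 2.1 and Lemma 2.1(iv) of [16], with $\nu=3$ and $\mu=1$. ∎

In the algorithm below, the prediction step builds an affine cut and the correction step is an interior step on that cut. We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$.

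**The Interior Proximal Averaged Cut Algorithm (IPAC).**

**Step 0.** Choose $x^0\in\operatorname{int}C$. Put $N=\lceil80\kappa^2\rceil$, $\gamma=4/N$ and $k=0$.

**Step 1.** Put $z^1=x^k$. For $i=1,\dots,N$, take $g^i\in\partial_2f(z^i,z^i)$ and compute
$$z^{i+1}=P\big(z^i,\ \gamma\langle g^i+z^i-x^k,\cdot\rangle\big).$$
Define $\ell_k(y)=\frac1N\sum_{i=1}^N\langle g^i,y-z^i\rangle$.

**Step 2.** Compute $x^{k+1}=P(x^k,\ell_k/2)$ and $V_k=\ell_k(x^{k+1})+2\|x^{k+1}-x^k\|^2$. If $V_k\le\gamma$, return $x^k$.

**Step 3.** Replace $k$ by $k+1$ and go to Step 1.

All these points are interior, so $\|g^i\|\le1$ by (1). We first check the stopping test.

**Proposition 2.1.** *If $V_k\le\gamma$, then $\operatorname{gap}(x^k)\le\varepsilon$.*

*Proof.* Write $x=x^k$, $d^i=g^i+z^i-x$ and $\rho^2=\frac1N\sum_i\|z^i-x\|^2$. Since $\|d^i\|\le2$, Lemma 2.1 gives, for $y\in C$,
$$\gamma\langle d^i,z^i-y\rangle\le2\|z^i-y\|^2-2\|z^{i+1}-y\|^2+\gamma^2 .$$
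Sum over $i$ and use $2\langle z^i-x,z^i-y\rangle\ge\|z^i-x\|^2-\|y-x\|^2$. This yields
$$\ell_k(y)\ge\tfrac12\rho^2-\|y-x\|^2-\gamma.\tag{4}$$
Suppose that $f(x,\bar y)<-\varepsilon$ for some $\bar y\in C$. Then $\ell_k(\bar y)\le\frac1N\sum_if(z^i,\bar y)<\rho-\varepsilon$ by (1). Apply (4) at $y=(1-\tau)x^{k+1}+\tau\bar y$ with $\tau=\varepsilon/5$. As $\|y-x\|^2\le2(1-\tau)\|x^{k+1}-x\|^2+2\tau^2$, we get
$$(1-\tau)V_k>\tau(\varepsilon-\rho)+\tfrac12\rho^2-2\tau^2-\gamma\ge\tfrac{\varepsilon^2}{10}-\gamma\ge\gamma .$$
Hence $V_k>\gamma$. ∎

**Theorem 2.1.** *Assume (1) and that (2) has a solution, which is the case if $f$ is pseudomonotone. Then IPAC returns a point with gap at most $\varepsilon$ after at most $\lceil80\kappa^2\rceil^2$ subgradient evaluations.*

*Proof.* If $x^*$ solves (2), then $\ell_k(x^*)\le\frac1N\sum_if(z^i,x^*)\le0$. Lemma 2.1 therefore gives
$$V_k/4\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2.$$
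Each iteration that does not stop lowers $\|x^k-x^*\|^2$ by more than $1/N$. So there are at most $N$ iterations, each using $N$ subgradients. ∎

**Remark 2.1.** Suppose that (3) also holds, with $c_1,c_2=O(1)$. Run Algorithm IPE of [16] with fixed $\nu>5\mu$ and a small constant stepsize. Inequality (11) of [16] gives $\sum_k\|y^k-x^k\|^2=O(1)$, while (17) of [16] and (1) give $\operatorname{gap}(x^k)=O(\|y^k-x^k\|)$. Hence one of the first $O(\kappa^2)$ iterates has gap at most $\varepsilon$.

## 3 The lower bound for methods based on subproblems

The hard instance consists of $n$ blocks, each hiding a word of $n$ letters. A query will uncover at most one letter, and the gap will stay large until the last letter is known.

The difficulty is that a section shows every point $y$ that makes $f(x,y)$ very negative. By (1), such a point remains a good answer on a large ball around $x$, so it could give away many letters. We arrange that these points are selected by slowly varying functions of $x$ and reveal at most the next letter. The rest of the section varies quickly, but it is bounded, and it treats right and wrong continuations of the known prefix alike.

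Throughout this section,
$$n=2^H\ge2^{11},\qquad q=n^6,\qquad\eta=\frac1{2n^2},\qquad\delta=\frac{\eta}{8n}.$$
We write $s_+=\max\{s,0\}$ and $[s]=\min\{s_+,1\}$.

The quickly varying part comes from a variant of Lindley's queueing recursion [12]. It behaves like the game of naming the larger number, a known obstacle in the theory of zero-sum games (see [9]). For $z\in\mathbb R^n_+$, put $a_{n+1}=0$ and, for $d=n,\dots,1$,
$$a_d=[(1+\eta)a_{d+1}+z_d-\eta],\qquad\hat z_d=\min\{z_d,(1+\eta)(1-a_{d+1})\},\qquad Z_d=\sum_{e\ge d}z_e.\tag{5}$$

**Lemma 3.1.** *Let $z,z'\in\mathbb R^n_+$.*

*(i) $0\le\hat z_d\le z_d$, $(1-a_d)\hat z_d=(1-a_d)z_d$ and $a_d\le Z_d$. Moreover, $\sum_d\hat z_d\le2$ and $\sum_d|a_d-a_{d+1}|\le2$.*

*(ii) $\sum_d(a_d-a_d')(\hat z_d-\hat z_d')\ge0$.*

*(iii) $\|a-a'\|_\infty\le4\|Z-Z'\|_\infty$.*

*(iv) If $z_d\le\eta$ for all $d>k$, then $a_d=0$ for all $d>k$. If $z_n\ge3/2$, then $a_1=\dots=a_n=1$.*

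*Proof.* (i) Replacing $z_d$ by $\hat z_d$ in the bracket of (5) truncates its argument at 1. This leaves $a_d$ unchanged, and it changes the argument only if $a_d=1$. It also shows that $\hat z_d\le a_d-a_{d+1}+\eta$. Directly from (5), $a_{d+1}-\eta\le a_d\le a_{d+1}+z_d$. Summing these inequalities gives the claims.

(ii) Let $\Delta=a-a'$. Since $([s]-[s'])(s-s')\ge([s]-[s'])^2$, the sum in (ii) is at least
$$\sum_d\big(\Delta_d^2-(1+\eta)\Delta_d\Delta_{d+1}\big)\ge\tfrac12\sum_d(\Delta_d-\Delta_{d+1})^2-\eta\sum_d\Delta_d^2 .$$
This is nonnegative, because $\Delta_{n+1}=0$ implies $\sum_d\Delta_d^2\le n^2\sum_d(\Delta_d-\Delta_{d+1})^2$.

(iii) The number $\zeta_d=a_d-Z_d$ is the median of $-Z_d$, $1-Z_d$ and $\zeta_{d+1}-\eta(1-a_{d+1})$. Backward induction gives $|\zeta_d-\zeta_d'|\le\|Z-Z'\|_\infty+n\eta\|\Delta\|_\infty$. Thus $\|\Delta\|_\infty\le2\|Z-Z'\|_\infty+\frac12\|\Delta\|_\infty$.

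(iv) Both statements follow from (5) by backward induction. ∎

We now describe the feasible set of one block. A *word* is a sequence of at most $n$ letters from an alphabet of size $q$. The prefix of length $d$ of a word $\omega$ is written $\omega|d$. For $0\le l\le H$, let $\omega^l$ be the longest prefix of $\omega$ whose length is a multiple of $2^l$.

Choose unit vectors $\mathbf u_\sigma$, for words $\sigma$ of length less than $n$, and $\mathbf v^l_\sigma$, for all words $\sigma$ and $0\le l\le H$. The empty word is included. We require that distinct vectors have inner product at most $n^{-6}$ in absolute value. By Hoeffding's inequality and a union bound, random sign vectors achieve this in dimension $O(n^{13}\log n)$. Any $2n$ of these vectors have a Gram matrix of norm at most 2.

For each nonempty word $\omega$, define
$$e_\omega=\Big(1,\ \sum_{\sigma\text{ proper prefix of }\omega}\mathbf u_\sigma+\sqrt n\sum_{l=0}^H\mathbf v^l_{\omega^l}\Big),\qquad\text{so that}\quad\|e_\omega\|=O(\sqrt{nH}).$$
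Let $K$ be the cone generated by the $e_\omega$, regarded as a subset of its linear span. Write its points as $x=(M(x),\tilde x)$, and put $B=\{x\in K\mid M(x)\le44\sqrt n\}$. Define the linear functions
$$u_\sigma(x)=\langle\mathbf u_\sigma,\tilde x\rangle,\qquad v^l_\sigma(x)=\langle\mathbf v^l_\sigma,\tilde x\rangle/\sqrt n,$$
with $u_\sigma=0$ for words of length $n$. If $x=\sum_\omega\lambda_\omega e_\omega\in B$ with $\lambda\ge0$, then $M(x)=\sum_\omega\lambda_\omega$ and
$$\Big|u_\sigma(x)-\sum_{\omega\text{ properly extends }\sigma}\lambda_\omega\Big|\le\delta,\qquad\Big|v^l_\sigma(x)-\sum_{\omega^l=\sigma}\lambda_\omega\Big|\le\delta.\tag{6}$$
Indeed, each error is at most $2n\cdot n^{-6}\cdot44\sqrt n\le\delta$.

We say that $x$ *misses* $\sigma$ if $u_\sigma(x)+v^0_\sigma(x)<\eta/4$. Let $\lambda(\sigma)$ be the total weight of the words that begin with $\sigma$. By (6),
$$\lambda(\sigma)\le\eta/2\ \text{ if $x$ misses }\sigma,\qquad\lambda(\sigma)\ge\eta/8\ \text{ otherwise}.\tag{7}$$

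Fix a hidden word $\pi$ of length $n$. Define affine functions on $B$ by
$$t=\tfrac12(v^0_\pi+\delta),\qquad z^+_d=v^0_{\pi|d}+\delta\quad(1\le d<n),\qquad z^+_n=\tfrac t2,$$
$$z^-_d=u_{\pi|(d-1)}-v^0_{\pi|d}-u_{\pi|d}+3\delta+\tfrac t2\,\mathbf 1_{d=n}\qquad(1\le d\le n).$$
For $d<n$, the function $z_d^+$ approximates the weight of the word $\pi|d$. The function $z^-_d$ approximates the weight of the words whose first wrong letter is in place $d$. Let $Z^\pm_d$ denote the tail sums of $z^\pm$.

The slowly varying functions are $m_0=1$ and
$$m_d=\eta+\sum_{l=0}^H\max\big\{\eta,\ v^l_{\pi|\,2^l\lceil d/2^l\rceil}\big\}\qquad(1\le d<n).$$
They use the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma 3.2.** *The following statements hold on $B$.*

*(i) $t\ge0$ and $z_d^\pm\ge0$. If $s\ge0$ and $x-se_{\pi|d}\in K$, then $z^+_d(x)\ge s$ when $d<n$, and $t(x)\ge s/2$ when $d=n$. For $0\le k<n$,*
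$$t+\sum_{d>k}(z^+_d+z^-_d)=u_{\pi|k}+4\delta(n-k).\tag{8}$$

*(ii) $m_d\ge t+Z^+_d$ for $1\le d<n$.*

*(iii) The quantities $\sum_d|z^+_d(x)-z^+_d(x')|$ and $|Z^-_d(x)-Z^-_d(x')|$ are $O(\|x-x'\|)$. The function $t$ is $n^{-1/2}$-Lipschitz, and each $m_d$ is $O(\sqrt{H/n})$-Lipschitz.*

*Proof.* (i) The inequalities follow from (6), and the sum in (8) telescopes.

(ii) Let $d\le e\le n$, and let $2^l$ be the largest power of two that divides an integer of $[d,e]$. This interval contains only one multiple of $2^l$, so $(\pi|e)^l=\pi|\,2^l\lceil d/2^l\rceil$. By (6),
$$m_d\ge\eta-(H+1)\delta+\sum_{e\ge d}\lambda_{\pi|e},\qquad t+Z_d^+\le2n\delta+\sum_{e\ge d}\lambda_{\pi|e}.$$
Since $\eta=8n\delta$, the claim follows.

(iii) By the Cauchy–Schwarz inequality and the bound on Gram matrices, the absolute values of any $k\le2n$ distinct functions $v^l_\sigma$ at $x-x'$ sum to at most $\sqrt{2k/n}\,\|x-x'\|$. This settles $z^+$, $t$ and $m_d$. It also settles $Z_d^-$, which equals $u_{\pi|(d-1)}-\sum_{e\ge d}v^0_{\pi|e}+t/2$ plus a constant. ∎

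Apply (5) separately to $z^+(x)$ and to $z^-(x)$. We obtain $a_i(x)$ and $\hat z_i(x)$, where $i$ runs over the $2n$ pairs $(\pm,d)$. Put
$$\rho_{(+,d)}=\min\big\{\tfrac12,\ (1-m_d)_+,\ (m_{d-1}-\tfrac14)_+\big\}\quad(1\le d<n),\qquad\rho_*=[m_{n-1}-\tfrac14],$$
and $\rho_i=0$ for the other pairs $i$. Lemmas 3.1(i) and 3.2(ii) give $\rho_i\le1-a_i$, and they show that $\rho_*=1$ whenever $t\ge5/4$.

For $x,y\in B$, define
$$\Gamma(x,y)=\min_{\theta\ge1}\Big\{\sum_i\big(1-\rho_i(x)-\theta a_i(x)\big)_+\,z_i(y)+4(\theta-1)\Big\},$$
$$U(x,y)=\sum_i\rho_i(x)z_i(y)+\rho_*(x)t(y)+\min\big\{8,\ \Gamma(x,y)+(1-\rho_*(x))t(y)\big\}.$$
The bifunction of the block is
$$h^\pi(x,y)=U(x,x)-U(x,y).$$

**Lemma 3.3.** *The function $h=h^\pi$ has the following properties.*

*(i) $h(x,x)=0$ and $h(x,\cdot)$ is convex. Moreover, $|h|=O(\sqrt n)$, and $h$ is $O(\sqrt H)$-Lipschitz on $B\times B$.*

*(ii) There is a monotone bifunction $h^0$ with $h\le\max\{h^0,-1\}$. If $t(x)\ge3$, then $h(x,y)=h^0(x,y)=t(x)-t(y)$.*

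*(iii) $h(x,y)\le t(x)+4$. For each $x$ there is a nonempty prefix $\omega$ of $\pi$ such that $h(x,y)\le t(x)+4-\sqrt n$ whenever $y-8\sqrt n\,e_\omega\in K$.*

*(iv) If $1\le k\le n$ and $x$ misses $\pi|k$, then $t(x)\le\eta$, and $h^\pi(x,\cdot)$ is the same function for all hidden words that begin with $\pi|k$.*

*Proof.* (i) The function $U(x,\cdot)$ is a minimum of affine functions, hence concave. By (8) with $k=0$, we have $t(y)+\sum_iz_i(y)=O(\sqrt n)$, so $0\le U\le O(\sqrt n)$.

The terms of $U$ other than $\Gamma$ are $O(\sqrt H)$-Lipschitz in $x$ and $O(1)$-Lipschitz in $y$, by Lemma 3.2(iii). In the formula for $U$, we may replace $\Gamma$ by $\min\{8,\Gamma\}$. It remains to show that this last function is $O(1)$-Lipschitz.

Consider the variable $y$. Only $\theta\le3$ matters. The coefficients of the $z_d^+(y)$ lie in $[0,1]$. Those of the $z_d^-(y)$ lie in $[0,1]$ and have total variation at most 6, by Lemma 3.1(i). Summation by parts and Lemma 3.2(iii) give the bound.

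Consider the variable $x$. Let
$$s=\max_i\max\big\{|a_i(x)-a_i(x')|,\ |\rho_i(x)-\rho_i(x')|\big\},$$
which is $O(\|x-x'\|)$ by Lemmas 3.1(iii) and 3.2(iii). Put $E=\Gamma(x,y)+4$ and $E'=\Gamma(x',y)+4$. Let $\theta$ attain the minimum for $x$, so that $E\ge4\theta$. We claim that
$$1/E'\ge1/E-s.$$
This is clear if $4\theta s\ge1$. Otherwise, let $c=1/(1-4\theta s)$. Since $\rho_i\le\frac12$, we have $(c-1)(1-\rho_i(x))\ge2c\theta s\ge s+c\theta s$. Therefore
$$1-\rho_i(x')-c\theta a_i(x')\le c\,\big(1-\rho_i(x)-\theta a_i(x)\big).$$
Using the multiplier $c\theta$ for $x'$ gives $E'\le cE$, and the claim follows. By symmetry, $|1/E-1/E'|\le s$. Hence $\min\{8,\Gamma\}=\min\{12,E\}-4$ changes by at most $144s$.

(ii) We have
$$\sum_i(1-a_i(x))\hat z_i(y)\le\sum_i\rho_i(x)z_i(y)+\Gamma(x,y)\le\sum_i(1-a_i(x))z_i(y).\tag{9}$$
The right inequality comes from $\theta=1$. The left one follows from $0\le\hat z_i\le z_i$, $a_i\le1$ and $\sum_i\hat z_i\le4$.

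For $y=x$, the outer members of (9) are equal and at most 4. Also $(1-\rho_*(x))t(x)\le5/4$. So the truncation at 8 is inactive on the diagonal, and
$$U(x,x)=t(x)+\sum_i(1-a_i(x))\hat z_i(x)\le t(x)+4.\tag{10}$$
Define
$$h^0(x,y)=t(x)-t(y)+\sum_i(1-a_i(x))\big(\hat z_i(x)-\hat z_i(y)\big).$$
This bifunction is monotone by Lemma 3.1(ii).

If $t(x)\ge3$, then $z_n^\pm(x)\ge3/2$. Hence all $a_i(x)=1$, all $\rho_i(x)=0$, $\rho_*(x)=1$ and $\Gamma(x,y)=0$. This gives $h=h^0=t(x)-t(y)$.

Now let $t(x)<3$. If the truncation in $U(x,y)$ is inactive, (9) and (10) give $h\le h^0$. If it is active, (10) gives $h\le7-8=-1$.

(iii) The first bound follows from (10) and $U\ge0$. If $m_d(x)\le\frac12$ for some $1\le d<n$, take the first such $d$. Then $\rho_{(+,d)}(x)\ge\frac14$, and we choose $\omega=\pi|d$. If there is no such $d$, then $\rho_*(x)\ge\frac14$, and we choose $\omega=\pi$. In both cases Lemma 3.2(i) gives $U(x,y)\ge\sqrt n$.

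(iv) By (6) and (7), we have $t(x)\le\eta$, $z^\pm_d(x)\le\eta$ for $d>k$, and $v^l_{\pi|e}(x)\le\eta$ for $e\ge k$. For $k=n$ nothing more is needed, so let $k<n$.

The last inequality shows that every $m_d(x)$ is determined by $x$ and $\pi|k$, and that $m_d(x)=(H+2)\eta\le\frac14$ for $d\ge k$. Together with Lemma 3.1(iv), this gives $\rho_*(x)=0$ and $a_i(x)=\rho_i(x)=0$ for all $i=(\pm,d)$ with $d>k$. The other $a_i(x)$ and $\rho_i(x)$ are determined by $x$ and $\pi|k$.

Consequently, $t(y)$ and the $z_d^\pm(y)$ with $d>k$ enter $U(x,y)$ only through their sum. By (8), that sum is determined by $y$ and $\pi|k$. So are the $z_d^\pm(y)$ with $d\le k$. ∎

We next link $n$ blocks together. Choose a polytope $Q\subset\mathbb R^n$ lying between the centered Euclidean balls of radii $22\sqrt n$ and $44\sqrt n$. Let
$$C=\big\{x=(x^1,\dots,x^n)\in K^n\ \big|\ (M(x^1),\dots,M(x^n))\in Q\big\},$$
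with the product Euclidean norm. This polytope has nonempty interior and diameter $O(n\sqrt H)$. Its norm has the form $\|Ax\|_2$ used in Section 1. To see this, scale a description $A_0x\le b_0$ so that $\|A_0\|<1$, and append the rows of $(I-A_0^TA_0)^{1/2}$ as redundant constraints.

Give block $j$ a hidden word $\pi^j$, and let $t_j(x)$ be the corresponding function $t$ evaluated at $x^j$. Write $\mathbf t=(t_1,\dots,t_n)$ and
$$\xi^j=\big((6-t_1)_+,\dots,(6-t_j)_+,0,\dots,0\big).$$
Define convex differentiable functions $G_i$ and bifunctions $f_i$ by
$$G_{2j-1}=3-t_j,\qquad f_{2j-1}(x,y)=h^{\pi^j}(x^j,y^j),$$
$$G_{2j}=\|\xi^j\|_2^2-2,\qquad f_{2j}(x,y)=\langle\nabla G_{2j}(x),y-x\rangle=2\langle\xi^j(x),\mathbf t(x)-\mathbf t(y)\rangle,$$
for $1\le j\le n$, and put $G_{2n+1}=f_{2n+1}=0$. With $\beta=\log(4n)$ and $S_0=0$, let
$$S_i=\sum_{l=1}^ie^{\beta G_l},\qquad p_i=\min\{1,S_i\}-\min\{1,S_{i-1}\},\qquad f(x,y)=\sum_{i=1}^{2n+1}p_i(x)f_i(x,y).$$
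Let $r(x)$ be the first index $r$ with $S_r(x)\ge1$. Then $p_i=e^{\beta G_i}$ and $G_i<0$ for $i<r$. Also $0<p_r=1-S_{r-1}\le e^{\beta G_r}$, and $p_i=0$ for $i>r$. The weights sum to 1, $f(x,x)=0$, and $f(x,\cdot)$ is convex.

**Lemma 3.4.** *The bifunction $f$ is pseudomonotone and satisfies (1) with $L=O(H)$.*

*Proof.* Let $f_i^0$ be the bifunction $h^0$ of block $j$ when $i=2j-1$ with $j\le n$, and let $f_i^0=f_i$ otherwise. Each $f_i^0$ is monotone, and $f_i\le\max\{f_i^0,-1\}$. Moreover,
$$G_i(y)<0\quad\Longrightarrow\quad f_i^0(x,y)\le G_i(y)-G_i(x).\tag{11}$$
For even $i$, this is convexity. For odd $i$, it follows from $f_i^0(x,y)\le-f_i^0(y,x)$ and Lemma 3.3(ii).

Take $x,y\in C$ with $r:=r(x)\le r(y)$. For $i<r$, Lemma 3.3(ii) shows that $f_i(x,y)=\langle\nabla G_i(x),y-x\rangle$ for odd $i$ as well. Hence
$$\frac{f(x,y)}{p_r(x)}=\frac1\beta\langle\nabla\Phi(x),y-x\rangle+f_r(x,y),\qquad\Phi=-\log(1-S_{r-1}).\tag{12}$$
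The barrier $\Phi$ is convex on the convex set $\{S_{r-1}<1\}$, which contains $x$ and $y$. Also
$$\langle\nabla\Phi(x),y-x\rangle\le\frac{S_{r-1}(y)-S_{r-1}(x)}{1-S_{r-1}(x)}<1.\tag{13}$$
Thus $f_r(x,y)\le-1$ implies $f(x,y)<0$. If $f_r(x,y)>-1$, then $f_r(x,y)\le f^0_r(x,y)$.

Suppose that $r(y)>r$ and $f_r(x,y)>-1$. Then $G_r(y)<0$. By (11)–(13) and the inequality $s\le e^s-1$,
$$\beta f(x,y)\le S_{r-1}(y)-S_{r-1}(x)+p_r(x)\big(e^{\beta(G_r(y)-G_r(x))}-1\big)\le S_r(y)-1<0 .$$

Suppose that $r(y)=r$ and that neither $f(x,y)$ nor $f(y,x)$ is negative. Then (12) holds in both orders, and $f_r\le f_r^0$ in both orders. Since $\nabla\Phi$ and $f_r^0$ are monotone,
$$f(x,y)/p_r(x)+f(y,x)/p_r(y)\le0.$$

So, for every pair, one of $f(x,y)$ and $f(y,x)$ is negative or both vanish. This proves pseudomonotonicity.

For (1), move $(x,y)$ along a segment at unit speed. All the functions involved are Lipschitz along the segment, so it suffices to bound the derivative at almost every point. There,
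$$\dot p_i=\beta p_i\dot G_i\ \ (i<r),\qquad\dot p_r=-\sum_{i<r}\dot p_i,\qquad\dot p_i=0\ \ (i>r).$$
The last equality holds because $p_i$ is at its minimum value 0.

If $2j\le r$, then $t_j>3$, and $\|\xi^{j-1}\|_2^2<2$ when $j>1$. Hence $\|\xi^j\|_2^2\le11$. Moreover, $\|\mathbf t\|_2=O(\sqrt n)$ and $\|\dot{\mathbf t}\|_2\le n^{-1/2}$. With Lemma 3.3(i), this gives, for $i\le r$,
$$|\dot G_i|=O(n^{-1/2}),\qquad|f_i|=O(\sqrt n),\qquad|\dot f_i|=O(\sqrt H).$$
Therefore $|\dot f|=O(\beta+\sqrt H)=O(H)$. ∎

**Lemma 3.5.** *If $t_j(x)\le3$ for some $j$, then $\operatorname{gap}(x)\ge\sqrt n/4$.*

*Proof.* The assumption gives $p_{2n+1}(x)=0$. Call $i$ *heavy* if $p_i(x)>0$ and $G_i(x)>-1$. The other indices have total weight at most $2ne^{-\beta}=\frac12$.

If $2j-1$ is heavy, then $t_j(x)<4$. Hence $G_{2j}(x)>0$ and $r(x)\le2j$. So at most one odd index is heavy.

If some even index is heavy, let $2j_0$ be the first one and put $w=\xi^{j_0}(x)/\|\xi^{j_0}(x)\|_2$. Since $\|\xi^{j_0}(x)\|_2>1$, we have $\langle\xi^j(x),w\rangle\ge1$ for every heavy index $2j$. If no even index is heavy, put $w=0$.

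Let $y^j=(12+2\sqrt n\,w_j)\,e_{\pi^j}$. In the block of the heavy odd index, if there is one, add $8\sqrt n\,e_\omega$ with $\omega$ as in Lemma 3.3(iii). The vector $(M(y^j))_j$ has norm at most $22\sqrt n$, so $y\in C$. Also $t_j(y)\ge6+\sqrt n\,w_j$, and therefore
$$f_{2j}(x,y)\le-2\sqrt n\,\langle\xi^j(x),w\rangle\le0.$$
Together with Lemma 3.3(iii), this shows that $f_i(x,y)\le8-\sqrt n$ for every heavy $i$.

An odd index $2j-1$ of positive weight that is not heavy has $t_j(x)\ge4$. It contributes at most $(t_j+4)e^{-\beta(t_j-3)}\le8e^{-\beta}$ to $f(x,y)$. Altogether,
$$f(x,y)\le\tfrac12(8-\sqrt n)+8ne^{-\beta}=6-\tfrac12\sqrt n\le-\tfrac14\sqrt n.\qquad∎$$

We can now prove the main result.

**Theorem 3.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there are a polytope $C$, of diameter at most 1 and dimension polynomial in $\kappa$, and a finite family of pseudomonotone bifunctions on $C$ that satisfy the assumptions of Section 1 with $L=1$. Let $f$ be drawn uniformly from this family. Then any randomized algorithm that makes at most $c\,\kappa^4/\log^6\kappa$ section queries returns, with probability at least $9/10$, a point with gap greater than $1/\kappa$.*

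*Proof.* Use the construction above, with all $n^2$ letters of $\pi^1,\dots,\pi^n$ independent and uniform. Consider an algorithm that makes at most $n^2-1$ queries, and fix its random bits. Adding idle queries if necessary, denote its queries by $x_1,\dots,x_{n^2-1}$ and its output by $x_{n^2}$.

Write $s=(j-1)n+k$ with $1\le k\le n$. Call step $s$ *blind* if block $j$ of $x_s$ misses $\pi^j|k$.

At a blind step, $t_j(x_s)\le\eta$, so $r(x_s)\le2j-1$. The weights $p_i(x_s)$ and the sections $f_i(x_s,\cdot)$ with $i\le2j-2$ then involve only $\pi^1,\dots,\pi^{j-1}$. By Lemma 3.3(iv), the whole answer $f(x_s,\cdot)$ is determined by $x_s$ and the first $s$ letters.

Let $\mathcal E_s$ be the event that steps $1,\dots,s$ are all blind. By induction, $\mathcal E_{s-1}$ is determined by the first $s-1$ letters, and on this event so is $x_s$. By (7), block $j$ of $x_s$ misses all but at most $8\cdot44\sqrt n/\eta=704\,n^{5/2}$ of the one-letter extensions of $\pi^j|(k-1)$. Letter number $s$ is uniform and independent of the earlier ones. Therefore
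$$\Pr(\mathcal E_{n^2})\ge1-n^2\cdot704\,n^{5/2}/q\ge9/10.$$
On $\mathcal E_{n^2}$, the output satisfies $t_n\le\eta$. By Lemma 3.5, its gap is at least $\sqrt n/4$.

Finally, the Lipschitz constant is $O(H)$ and the diameter is $O(n\sqrt H)$. After scaling both to 1, this gap is at least $1/(c'\sqrt n\,H^{3/2})$ for an absolute constant $c'$. Choose the largest $n=2^H$ with $c'\sqrt n\,H^{3/2}<\kappa$. Then $n^2-1=\Omega(\kappa^4/\log^6\kappa)$, and the dimension is $O(n^{14}\log n)$. ∎

**Remark 3.1.** Missing a word is an open condition on $x$. The proof therefore remains valid if the oracle also returns the derivatives, or generalized gradients, of all the functions $f(\cdot,y)$ at $x$. The theorem does not cover models in which an entire regularized equilibrium problem is solved at unit cost.

## 4 The variational inequality case

The truncation in $U$ makes the sections of the hard instance nonlinear. We now show that nonlinearity is necessary for the exponent 4.

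Let $f(x,y)=\langle F(x),y-x\rangle$ be pseudomonotone. A section query is then an evaluation of $F$. We say that the pair $(F,\varepsilon)$ has *ratio* $T$ if
$$|\langle F(x)-F(x'),y-y'\rangle|\le T\varepsilon\,\|x-x'\|\quad\forall x,x',y,y'\in C.\tag{14}$$
Condition (1) gives ratio $2\kappa$. Since $C$ has interior, (14) makes $F$ continuous. It gives no dimension-free Lipschitz constant for $F$, however, because $C$ may be thin in many directions.

The algorithm uses the fact that pseudomonotonicity, unlike solvability of (2), passes to convex subsets. It solves the problem on a contracted copy of $C$ and reuses that solution for many cuts. Contracted feasible sets appear in [6] for convex minimization, and Step 3 is a projection of Haugazeau type, as in [19]. Let $\alpha=(3-\sqrt5)/2$.

**The Recursive Contraction Algorithm (RC).**

**Step 0.** If $T\le1$, evaluate $F$ at any $x\in C$ and return a minimizer of $\langle F(x),\cdot\rangle$ over $C$. Otherwise, scale $F$ and $\varepsilon$ so that $T\varepsilon=1$. Put $r=T^{\alpha-1}/32$, $\rho=r\varepsilon/4$ and $k=0$, and choose $w^0\in C$.

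**Step 1.** If $k=0$ or $\|w^k-\bar w\|>\varepsilon/4$, set $\bar w=w^k$ and compute a new point $\bar y$ by applying RC to the map $y\mapsto F((1-r)\bar w+ry)$ with tolerance $\varepsilon/8$. Write $z(w)=(1-r)w+r\bar y$.

**Step 2.** Let $\hat w$ minimize $\langle F(z(w^k)),\cdot\rangle$ over $W_k=\{w\in C\mid\|w-w^k\|\le\rho\}$. Put $z^k=z(\hat w)$. If $\operatorname{gap}(z^k)\le\varepsilon$, return $z^k$.

**Step 3.** Let $w^{k+1}$ be the projection of $w^0$ onto $\{w\in C\mid\langle F(z^i),w-z^i\rangle\le0,\ 0\le i\le k\}$. Replace $k$ by $k+1$ and go to Step 1.

The map in Step 1 is pseudomonotone on $C$. With tolerance $\varepsilon/8$, it has ratio $8rT=T^\alpha/4\le T/4$, so the recursion has finite depth. The set in Step 3 is nonempty because it contains the solutions of (2).

**Lemma 4.1.** *Suppose that the recursive calls are correct. If RC does not stop at Step 2, then $\|w^{k+1}-w^k\|>\rho$.*

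*Proof.* We have $\|\hat w-\bar w\|\le\varepsilon/4+\rho\le3\varepsilon/8$. By (14) and the choice of $\bar y$,
$$\langle F(z^k),\bar y-y\rangle\le\varepsilon/8+3\varepsilon/8=\varepsilon/2\quad\forall y\in C.$$
As $\operatorname{gap}(z^k)>\varepsilon$, it follows that $\langle F(z^k),z^k-\bar y\rangle>\varepsilon/2$. Since $\hat w-z^k=\frac r{1-r}(z^k-\bar y)$, we get
$$\langle F(z^k),\hat w-z^k\rangle>r\varepsilon/2=2\rho.$$
For $w\in W_k$, the choice of $\hat w$ and (14) give $\langle F(z^k),w-\hat w\rangle\ge-\rho$. Hence $\langle F(z^k),w-z^k\rangle>0$ on $W_k$, and so $w^{k+1}\notin W_k$. ∎

**Theorem 4.1.** *Let $f(x,y)=\langle F(x),y-x\rangle$ be pseudomonotone and satisfy (1). Then RC returns a point with gap at most $\varepsilon$ after $O(\kappa^{1+\sqrt5})$ evaluations of $F$.*

*Proof.* Let $\mathcal N(T)$ be the largest number of evaluations at ratio $T$. If $T\le1$, Step 0 is correct by (14), and $\mathcal N(T)=1$.

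Let $T>1$, and argue by induction on the depth of the recursion. The sets in Step 3 are nested and convex, so
$$\|w^k-w^i\|^2\le\|w^k-w^0\|^2-\|w^i-w^0\|^2\quad\text{for }i\le k.$$
Since $C$ has diameter at most 1, there are at most $1+16T^2$ recursive calls. By Lemma 4.1, there are at most $1+\rho^{-2}$ passes through Step 2, each using two evaluations. Therefore
$$\mathcal N(T)\le17\,T^2\,\mathcal N(T^\alpha/4)+34\cdot32^2\,T^{4-2\alpha}.$$
The number $p=1+\sqrt5$ satisfies $2+\alpha p=4-2\alpha=p$ and $17\cdot4^{-p}\le\frac12$. By induction, $\mathcal N(T)\le70000\,T^p$ for all $T\ge\frac14$. Take $T=2\kappa$. ∎

**Remark 4.1.** Theorems 3.1 and 4.1 use the same oracle, the same Lipschitz assumption and the same measure of accuracy. They therefore separate pseudomonotone equilibrium problems from pseudomonotone variational inequalities by a power of $\kappa$. We do not know whether the exponent $1+\sqrt5$ is optimal, or whether the logarithmic factor in Theorem 3.1 can be removed.

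## References

[1] Anagnostides, I., Farina, G., Sandholm, T., and Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[2] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., and Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. **199**, 165–214 (2023)

[3] Auslender, A., Teboulle, M., and Ben-Tiba, S.: Interior proximal and multiplier methods based on second order homogeneous kernels. Math. Oper. Res. **24**, 645–668 (1999)

[4] Blum, E. and Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)

[5] Dang, C.D. and Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)

[6] Doikov, N. and Nesterov, Y.: Affine-invariant contracting-point methods for convex optimization. Math. Program. **198**, 115–137 (2023)

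[7] Fan, K.: A minimax inequality and applications. In: O. Shisha (ed.), Inequalities III, 103–113. Academic Press, New York (1972)

[8] Flåm, S.D. and Antipin, A.S.: Equilibrium programming using proximal-like algorithms. Math. Program. **78**, 29–41 (1997)

[9] Hanneke, S., Livni, R., and Moran, S.: Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In: Conference on Learning Theory (2021)

[10] Konnov, I.: Combined relaxation method for monotone equilibrium problems. J. Optim. Theory Appl. **111**, 327–340 (2001)

[11] Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

[12] Lindley, D.V.: The theory of queues with a single server. Proc. Cambridge Philos. Soc. **48**, 277–289 (1952)

[13] Liu, M., Rafique, H., Lin, Q., and Yang, T.: First-order convergence theory for weakly-convex-weakly-concave min-max problems. J. Mach. Learn. Res. **22**, 169, 1–34 (2021)

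[14] Mastroeni, G.: On auxiliary principle for equilibrium problems. In: P. Daniele, F. Giannessi and A. Maugeri (eds.), Equilibrium Problems and Variational Models, 289–298. Kluwer, Dordrecht (2003)

[15] Nemirovski, A.S. and Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[16] Nguyen, T.T.V., Strodiot, J.J., and Nguyen, V.H.: The interior proximal extragradient method for solving equilibrium problems. J. Global Optim. **44**, 175–192 (2009)

[17] Nguyen, T.T.V., Strodiot, J.J., and Nguyen, V.H.: A bundle method for solving equilibrium problems. Math. Program. **116**, 529–552 (2009)

[18] Santos, P. and Scheimberg, S.: An inexact subgradient algorithm for equilibrium problems. Comput. Appl. Math. **30**, 91–107 (2011)

[19] Solodov, M.V. and Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)

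[20] Tran, D.Q., Muu, L.D., and Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)

[21] Woodworth, B. and Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
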